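# The Miner's Dilemma Favors the Largest Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open mining pools can raise their revenue by infiltrating one another and withholding blocks. Eyal, who defined this game, suggested that the resulting losses might benefit Bitcoin by driving miners into small closed pools. But a dissatisfied miner can also move to another open pool. Which open pool pays best when the attacks are at equilibrium?

We answer this in Eyal's model, with proportional payouts and no fees, for any number of pools of any sizes. In every pure Nash equilibrium, the best-paying open pools are exactly the largest ones. The ordering fails below the top: a mid-sized pool can pay less than a small one.

Suppose now that the pools play an equilibrium in each round, that miners drift toward better-paying pools, and that one pool starts with a lead, however slight. Then every other open pool dies out. Under exponential replicator dynamics in which closed mining carries any fixed positive cost, the leader's share of the entire network tends to one.

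## I. Introduction

Proof-of-work currencies rely on mining power being spread among many parties. Miners nevertheless join pools to smooth their income, and many pools accept anyone. Such open pools are exposed to *block withholding*, in which a member collects pay for its work but discards the blocks it finds [2].

Eyal [1] studied the *pool game*, where pools use this attack on one another. He analyzed two pools, and any number of identical pools, and found equilibria in which every pool loses. He also suggested a benefit. If open pools become unattractive, miners may leave for closed pools, which tend to be small.

This argument compares open pools with closed ones. We compare the open pools with each other, and ask which of them pays its miners the most.

The answer is not evident. As we show, the largest pool is a target of every other attacker, and it diverts its own power to attack every rival. A small pool can stay out of the fight and still enjoy the lower difficulty. The known formulas do not settle the matter, because with three unequal pools revenue circulates along chains of infiltrators, and the set of attacks is itself unknown. To our knowledge, published equilibrium analyses of unequal pools stop at two [5], [6], and migration in this game has been treated for two pools or by simulation [7]–[9].

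Section II recalls the attack, and Section III describes revenue through a random walk. Section IV characterizes the equilibria. In Section V we show that attacks at equilibrium are nested. Section VI uses this structure to prove that the largest pool pays best, and Section VII derives the consequences for migration. We discuss the assumptions in Section VIII and earlier work in Section IX.

The following results hold for any number of pools and for all pure equilibria.

1. An open pool pays the most among open pools if and only if it is a largest one (Theorem 1).
2. A largest pool attacks all the others, and every other attacker attacks it. The power wasted on attacks is at most its size (Theorem 1).
3. If all mining is in open pools and their sizes are not all equal, a largest pool earns more than it would without attacks, however small it is (Corollary 1).
4. If pools play an equilibrium in every round, revenue-seeking migration eliminates all open pools but a strict initial leader. Under exponential replicator dynamics with a positive cost of closed mining, the leader absorbs the network (Theorem 2).

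## II. Preliminaries: Pools and Block Withholding

A pool measures its members' work by partial proofs of work and divides its income in proportion. An infiltrator submits partial proofs and discards full ones. The victim therefore pays it like any member and receives nothing. When a pool sends the infiltrator, this pay joins that pool's income and is divided again.

The protocol adjusts the difficulty to keep the total reward constant. Withholding thus raises the reward per unit of productive power, which is what can make the attack profitable. Solo miners and closed pools neither attack nor can be attacked. We call them *closed miners*.

## III. Model and Revenue Flow

### A. Model

We use the model of [1]. There are $p\ge2$ open pools of sizes $m_1,\dots,m_p>0$, and closed miners of total size $m_0=1-\sum_{i\ge 1} m_i\ge0$. Vectors and sums range over the open pools.

Pool $i$ chooses infiltration rates $x_{ij}\ge0$ with $x_{ii}=0$ and $\sum_jx_{ij}\le m_i$. It *attacks* $j$ if $x_{ij}>0$. Write
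$$h_i=m_i-\sum_jx_{ij},\qquad y_i=\sum_kx_{ki},\qquad T_i=m_i+y_i$$
for its productive power, the infiltration it suffers, and its registered power. The wasted power is $X=\sum_iy_i$, and $H=1-X$. The *revenue densities* $r_i$ solve
$$T_ir_i=h_i/H+\sum_jx_{ij}r_j. \tag{1}$$
If $H=0$ all revenues are zero. Without attacks $r_i=1$. Each pool maximizes its own density, and *equilibrium* always means pure Nash equilibrium.

A closed miner has density $1/H$. So $u_i=Hr_i$ is the pay of pool $i$ relative to closed mining, and $d_i=1-u_i$ is its shortfall.

Let $A=\operatorname{diag}(T)-x$. Its off-diagonal entries are nonpositive and its column sums are $m_k>0$. Hence $A$ and all its principal submatrices have nonnegative inverses. Put $G=A^{-1}$. Since $Au=h$ and $A\mathbf 1=h+y$,
$$u=Gh,\quad d=Gy,\quad m^{\top}G=\mathbf 1^{\top},\quad X=\sum_km_kd_k,\quad H=m_0+\sum_km_ku_k. \tag{2}$$

### B. The Path of a Coin

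A coin held by pool $k$ passes to pool $n$ with probability $x_{nk}/T_k$. With the remaining probability $m_k/T_k$ it is paid to a loyal miner and stops. Let $q_{ik}$ be the probability that a coin starting at $k$ ever visits $i$. It is the unique solution of
$$q_{ii}=1,\qquad T_kq_{ik}=\sum_nx_{nk}q_{in}\quad(k\ne i). \tag{3}$$
Row $i$ of $G$ satisfies the same equations for $k\neq i$, so $G_{ik}=G_{ii}q_{ik}$. From (3) and $Ad=y$,
$$x_{ik}/T_k\le q_{ik}\le y_k/T_k\le d_k\qquad(k\ne i). \tag{4}$$
In particular $q_{ik}<1$ for $k\ne i$. The probability that a newly minted coin ever visits pool $i$ is
$$\theta_i=\frac1H\sum_kq_{ik}h_k=\frac{r_i}{G_{ii}}. \tag{5}$$

## IV. The Pool Game

Differentiating $Au=h$ gives $\partial u_i/\partial x_{ij}=-G_{ii}d_j-G_{ij}u_j$. Therefore, for $j\neq i$,
$$\frac{\partial r_i}{\partial x_{ij}}=\frac{G_{ii}}H F_{ij},\qquad F_{ij}=u_j(1-q_{ij})-(1-\theta_i). \tag{6}$$

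We first show that an attacker keeps some power at home.

**Lemma 1.** *Suppose that $H>0$, that pool $i$ attacks some pool, and that $F_{ij}\ge0$ whenever $x_{ij}>0$. Then for some $j\ne i$,*
$$h_i/H\ge d_j\ge\max_{k\ne i}q_{ik}>0 .$$

*Proof.* Let $j\ne i$ maximize $q_{ij}$. The maximum is positive by (4). If $x_{ij}=0$, then (3) gives $q_{ij}\le(y_j/T_j)q_{ij}$, which is impossible. So $F_{ij}\ge0$, and by (5),
$$u_j(1-q_{ij})\ge1-\theta_i\ge(1-h_i/H)(1-q_{ij}).$$
Cancel $1-q_{ij}$ and apply (4). ∎

The next lemma is auxiliary. Our analysis uses its first-order conditions. We include sufficiency and existence so that the later statements are not vacuous.

**Lemma 2.** *A profile is an equilibrium if and only if $H>0$ and*
$$F_{ij}\le0,\qquad x_{ij}F_{ij}=0\qquad(i\ne j). \tag{7}$$
*In that case every $h_i$ is positive. An equilibrium exists.*

*Proof. Necessity.* A pool that does not attack earns a positive amount, so $H>0$ at equilibrium. A positive rate can be lowered, so $x_{ij}>0$ implies $F_{ij}\ge0$. Lemma 1 then gives $h_i>0$. Every rate can therefore be raised, and (7) follows.

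*Sufficiency.* Assume $H>0$ and (7), so that $h>0$ by Lemma 1. Let pool $i$ change its rates by $\delta_k$, and mark the new quantities with primes. All entries of $u$ and $u'$ are positive. Put $e_k=1-q_{ik}$.

The vector $A(u-u')$ has entry $\delta_ku'_k$ at $k\ne i$ and entry $\sum_k\delta_kd'_k$ at $i$. Multiply it by row $i$ of $G$, and use $H'=H-\sum_k\delta_k$ and $\sum_k\delta_kF_{ik}\le0$. This gives
$$\frac{H'(r_i-r_i')}{G_{ii}}=\sum_{k\ne i}\delta_k(1-\theta_i-e_ku'_k)\ \ge\ Q:=\sum_{k\ne i}e_k\delta_k(u_k-u'_k).$$

Let $\lambda_k=u'_k/u_k$. The function $\psi(\lambda)=\log\lambda-\lambda+1$ is concave and nonpositive, with $\psi(1)=0$. Put $v_k=u_k\psi(\lambda_k)$. For $k\ne i$, concavity yields
$$\delta_k(u_k-u_k')=\psi'(\lambda_k)\Big[h_k(1-\lambda_k)+\sum_nx_{kn}u_n(\lambda_n-\lambda_k)\Big]\ge-(Av)_k .$$
Now $e_i=0$ and $e^{\top}Av=m^{\top}v-v_i/G_{ii}$. With $\lambda=H'/H$, Jensen's inequality and the last identity of (2) give $m^{\top}v\le H\psi(\lambda)$. Hence
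$$Q\ge H\theta_i\psi(\lambda_i)-H\psi(\lambda)\ge H\theta_i\big[\psi(\lambda_i)-\psi(\lambda)\big].$$
Let $\rho=r_i'/r_i$, so that $\lambda_i=\lambda\rho$. Dividing the two bounds on $Q$ by $H\theta_i$ gives $\lambda(1-\rho)\ge\log\rho+\lambda(1-\rho)$. Thus $\rho\le1$.

*Existence.* For small $\varepsilon>0$, let $K$ be the compact convex set of profiles with all $h_i\ge\varepsilon$. By Brouwer's theorem, the map $x\mapsto\operatorname{proj}_K(x+F(x))$ has a fixed point. There $F_{ij}\ge0$ if $x_{ij}>0$, and $F_{ij}\le0$ if $h_i>\varepsilon$. It remains to exclude $h_i=\varepsilon$.

In that case, since $\sum_kT_k\le2$, some $k\neq i$ has $q_{ik}\ge(m_i-\varepsilon)/2$. Lemma 1 gives $H\le2\varepsilon/(m_i-\varepsilon)$, which is below $\min_km_k/2$ for small $\varepsilon$. Then every pool attacks, and every $u_k\le H/m_k<1/2$. Lemma 1 now gives $h_k>H/2$ for all $k$, which is impossible as $p\ge2$. ∎

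## V. Who Attacks Whom

Fix an equilibrium. By Lemma 2 and (5), $u_k>0$ and $0<\theta_k<1$. Also $d_k>0$, since $d_k=0$ would give $F_{ik}=\theta_i>0$ by (4). Define the *reach* and the *loss* of pool $k$ by
$$t_k=\frac{\theta_k}{1-\theta_k},\qquad \tau_k=\frac{d_k}{u_k},$$
and put $z_k=1+\tau_k=1/u_k$. The best-paying pools are those of least loss.

### A. Completing the Diagonal

Two pools are hard to compare because they have different sets of targets and attackers: neither attacks itself. We remove this asymmetry by adding fictitious self-attacks, which leave $A$ unchanged.

Let $\tilde T_k=\max(T_k,Ht_k)$. Let $\tilde x$ equal $x$ off the diagonal, with $\tilde x_{kk}=\tilde T_k-T_k$. Then $A=\operatorname{diag}(\tilde T)-\tilde x$. Define matrices $f$, $\omega$, $V$ and $\pi$ by
$$f=G-\operatorname{diag}(1/\tilde T),\qquad f_{ik}=r_i(1-\omega_{ik}),\qquad V_{ik}=t_i\omega_{ik},\qquad \pi_{nk}=\tilde x_{nk}/\tilde T_k .$$
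Since $G_{ii}=r_i(1+t_i)/t_i$, we have
$$1+V_{ik}=(1+t_i)(1-q_{ik})\quad(k\ne i),\qquad w_k:=1+V_{kk}=z_kHt_k/\tilde T_k>0 . \tag{8}$$
So (7) extends to all pairs, including $i=k$:
$$V_{ik}\le\tau_k,\quad\text{with equality if }\tilde x_{ik}>0. \tag{9}$$

Write $V_i$ for row $i$ of $V$, viewed as a vector. The identities $GA=AG=I$ become
$$A^{\top}V_i=t_im-w_i\tilde x_{i\cdot},\qquad Af_{\cdot k}=\pi_{\cdot k}. \tag{10}$$
Summing the entries of the second equation gives
$$\sigma_k:=\sum_n\pi_{nk}=1-m_k/\tilde T_k=\sum_nm_nf_{nk}. \tag{11}$$

We use a standard comparison principle for linear complementarity problems [15]. Let $B$ be $A$ or $A^{\top}$. *If every coordinate $n$ has $v_n\ge0$ or $(Bv)_n\ge0$, then $v\ge0$.* Indeed, on $N=\{n:v_n<0\}$ we get $B_{NN}v_N\ge0$, and $B_{NN}^{-1}\ge0$ forces $N$ to be empty. With (9) and (10) this gives two descriptions of the equilibrium.

- **Rows.** $V_i$ is the largest vector $v$ with $v\le\tau$ and $A^{\top}v\le t_im$.
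- **Columns.** $f_{\cdot k}$ is the smallest vector $v$ with $Av\ge0$ and $v_n\ge r_n(1-\tau_k/t_n)$ for all $n$.

A pool's row thus depends only on its reach, and its column only on its loss.

### B. Nested Attacks

**Lemma 3 (Monotonicity).**

*(a) $\min(t_i,\min_n\tau_n)\le V_{ik}\le t_i$.*

*(b) If $t_l\le t_i$, then for all $k$ we have $V_{lk}\le V_{ik}$, $\ \omega_{lk}\ge\omega_{ik}$ and $w_l\tilde x_{lk}\le w_i\tilde x_{ik}$.*

*(c) If $\tau_k\le\tau_l$, then for all $n$ we have $(\tau_k/\tau_l)V_{nl}\le V_{nk}\le V_{nl}$, and $\pi_{nl}>0$ implies $\pi_{nk}>0$. If also $n\ne l$, then $\pi_{nl}\le\pi_{nk}$.*

*Proof.* (a) The constant vector with the stated lower value is feasible for row $i$, since $A^{\top}\mathbf 1=m$. The upper bound follows from $f=G\pi\ge0$.

(b) The vector $V_l$ is feasible for row $i$, and $(t_l/t_i)V_i$ is feasible for row $l$. This gives the first two claims. If $\tilde x_{lk}>0$, the nonnegative vector $V_i-V_l$ vanishes at $k$. Hence $(A^{\top}(V_i-V_l))_k\le0$, and (10) gives the third claim.

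(c) Let $c=\tau_k/\tau_l$. The vector $f_{\cdot k}$ is feasible for column $l$. Since $Ar=h/H\geq 0$, the vector $(1-c)r+cf_{\cdot l}$ is feasible for column $k$. This gives the bounds on $V_{nk}$.

If $\pi_{nl}>0$, then $V_{nl}=\tau_l$ and hence $V_{nk}=\tau_k$. The nonnegative vector $(1-c)r+cf_{\cdot l}-f_{\cdot k}$ then vanishes at $n$. Applying $A$ gives
$$\pi_{nk}\ge(1-c)h_n/H+c\,\pi_{nl}>0 .$$
For $n\ne l$, Lemma 1 and (4) give $h_n/H\ge q_{nl}\ge\pi_{nl}$, which proves the last claim. ∎

**Lemma 4 (Nested attacks).** *If $\tilde x_{nl}>0$, $t_i\ge t_n$ and $\tau_k\le\tau_l$, then $\tilde x_{ik}>0$. A pool $i$ of greatest reach has $\tilde x_{ik}>0$ and $V_{ik}=\tau_k<t_i$ for all $k$. In particular, $\tilde T_i=Ht_i$ and $w_i=z_i$.*

*Proof.* The first claim follows from Lemma 3(b,c). A pool $l$ of greatest loss is attacked, since otherwise $m_ld_l=\sum_kx_{lk}d_k\le(m_l-h_l)d_l$. So the first claim applies to $i$ and every $k$. Finally, $f_{ik}\ge G_{ii}\pi_{ik}>0$ gives $V_{ik}<t_i$. ∎

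### C. Balance Equations

Substitute $G=f+\operatorname{diag}(1/\tilde T)$ into $u=Gh$, $m^{\top}G=\mathbf 1^{\top}$ and $d=Gy$. Using $1/\tilde T_k=r_kw_k/t_k$, we obtain, respectively,
$$w_kh_k=m_0t_k+\sum_nh_nV_{kn}, \tag{12}$$
$$m_k=m_ku_k\tau_k+t_k\Big(m_0+\sum_{n\ne k}m_nu_n\omega_{nk}\Big), \tag{13}$$
$$\tau_k=z_k(\sigma_k-\pi_{kk})+\frac1H\sum_ny_n(1-\omega_{kn}). \tag{14}$$

**Lemma 5.** *(a) $V_{kl}V_{lk}\le1$ for $k\ne l$. (b) If $j$ has least loss, then $\sum_{n\ne j}\max(t_n-\tau_j,0)\le z_j\tau_j$.*

*Proof.* (a) Cancelling $h_kV_{kk}$ in (12) gives $h_k\ge h_lV_{kl}$. Likewise $h_l\ge h_kV_{lk}$.

(b) Let $n\ne j$ have $t_n>\tau_j$. Then $V_{nk}\ge\tau_j=V_{nj}$ for all $k$. Coordinate $j$ of (10) for row $n$ gives
$$x_{nj}=t_nm_j-T_j\tau_j+\sum_{k\ne n}x_{kj}V_{nk}\ge m_j(t_n-\tau_j)-x_{nj}\tau_j .$$
So $m_j(t_n-\tau_j)\le z_jx_{nj}$. Sum over $n$ and use $y_j\le m_j\tau_j$, which restates $y_j/T_j\le d_j$. ∎

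## VI. The Largest Pool

We show that greatest reach, least loss and largest size meet in one pool.

### A. The Direction of Revenue Flow

The main step is an inequality between a pool $i$ of greatest reach and any other pool $l$. It is equivalent to $G_{il}u_l\ge G_{li}u_i$. In words, at least as much revenue flows from $l$ to $i$ as from $i$ to $l$, counting routes through third pools.

**Lemma 6 (Net flow).** *If $i$ has greatest reach, then $t_i\omega_{li}\ge\tau_l$ for every $l$. The inequality is strict unless $t_l=t_i$ and $\tau_l=\tau_i$.*

*Proof.* There are three cases.

**Case 1: $\tau_l\le\tau_i$.** Lemma 3(b) gives $t_i\omega_{li}\ge t_i\omega_{ii}=\tau_i\ge\tau_l$. For strictness it suffices to show $\omega_{li}>\omega_{ii}$ when $t_l<t_i$. If $x_{li}>0$, this holds because $\omega_{li}=\tau_i/t_l$. Otherwise the nonnegative vector $v=\omega_{l\cdot}-\omega_{i\cdot}$ has $(A^{\top}v)_i=w_i\tilde x_{ii}/t_i>0$, so $v_i>0$.

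**Case 2: $\tau_l>\tau_i$ and $x_{li}>0$.** Here $V_{li}=\tau_i$ and $V_{il}=\tau_l$, so $\tau_i<1$ by Lemma 5(a). We must prove $t_i\tau_i>t_l\tau_l$. Suppose instead that $t_i\tau_i\le t_l\tau_l$.

Let $N$ be the set of pools other than $i$ and $l$. Lemma 3(c) gives $w_l\ge1+V_{li}=w_i$. By (8), $u_kx_{nk}=(Ht_k/w_k)\pi_{nk}$ for $n\neq k$. So Lemma 3(b,c) gives
$$x_{in}\ge x_{ln},\qquad u_ix_{ni}\ge u_lx_{nl}\qquad(n\in N). \tag{15}$$

Let $\alpha_n$ be the probability that a coin starting at $n$ visits $\{i,l\}$ and does so first at $i$. Define $\beta_n$ likewise for $l$. Thus $\alpha_i=\beta_l=1$ and $\alpha_l=\beta_i=0$. For $n\in N$,
$$T_n(\alpha_n-\beta_n)-\sum_{k\in N}x_{kn}(\alpha_k-\beta_k)=x_{in}-x_{ln}\ge0 ,$$
so $\alpha\ge\beta$ on $N$. The Markov property gives
$$G_{kn}=G_{ki}\alpha_n+G_{kl}\beta_n\qquad(k\in\{i,l\}). \tag{16}$$

Let $\hat G$ be the submatrix of $G$ on $\{i,l\}$. Its determinant is $G_{ii}G_{ll}(1-q_{il}q_{li})>0$. Substituting (16) into $GA=I$ identifies the off-diagonal entries of $\hat G^{-1}$, and gives
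$$\sum_n\beta_nx_{ni}=\frac{G_{li}}{\det\hat G},\qquad \sum_n\alpha_nx_{nl}=\frac{G_{il}}{\det\hat G}.$$
Our supposition says that
$$u_iG_{li}=\frac{u_iu_l}H\Big(1-\frac{\tau_i}{t_l}\Big)\ \ge\ \frac{u_iu_l}H\Big(1-\frac{\tau_l}{t_i}\Big)=u_lG_{il}.$$

Now put $Y_i=\sum_n\alpha_ny_n$ and $Y_l=\sum_n\beta_ny_n$. Then
$$u_iY_i=u_i\sum_n\beta_nx_{ni}+\sum_{n\in N}(1-\beta_n)u_ix_{ni}+u_i\sum_{n\in N}\alpha_ny_n,$$
$$u_lY_l=u_l\sum_n\alpha_nx_{nl}+\sum_{n\in N}(1-\alpha_n)u_lx_{nl}+u_l\sum_{n\in N}\beta_ny_n.$$
Each of the three terms in the first line is at least the term below it. For the first term this was just shown. For the other two, use (15), $\alpha\ge\beta$ on $N$, and $u_i>u_l$. Hence $z_lY_i\ge z_iY_l$.

On the other hand, $d=Gy$ and (16) give
$$Ht_i\tau_i=(1+t_i)Y_i+(t_i-\tau_l)Y_l,\qquad Ht_l\tau_l=(t_l-\tau_i)Y_i+(1+t_l)Y_l .$$
This system has determinant $D=(1+t_i)(1+t_l)(1-q_{il}q_{li})>0$. Solving it,
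$$\frac DH(z_lY_i-z_iY_l)=(t_i\tau_i-t_l\tau_l)(z_l-z_i\tau_i)-(z_i+z_l)(\tau_l-\tau_i)\,t_l\,(t_i-\tau_l).$$
Since $\tau_i<1$, we have $z_l-z_i\tau_i>0$, so the first product is nonpositive. The second is positive by Lemma 4. Thus $z_lY_i<z_iY_l$, a contradiction.

**Case 3: $\tau_l>\tau_i$ and $x_{li}=0$.** If $l$ attacks nobody, then $\omega_{li}=1$, and $t_i>\tau_l$ by Lemma 4.

Otherwise, Lemma 4 shows that $\tilde x_{ll}=0$ and that every victim of $l$ has loss below $\tau_i$. Let $j$ have least loss, so $j\notin\{i,l\}$. Since $l$ attacks, (9) and Lemma 3(a) give $t_l\ge\tau_j$, and then $V_{lk}\ge\tau_j$ for all $k$. Lemma 5(a) gives $\tau_j^2\le V_{il}V_{li}\le1$. Lemma 5(b) gives $2(t_l-\tau_j)\le z_j\tau_j\le2\tau_j$. Therefore
$$\omega_{lk}\ge\tau_j/t_l\ge1/2\qquad\text{for all }k.$$

This has two consequences. First, coordinate $i$ of (10) for row $l$ reads
$$T_i(1-\omega_{li})=\sum_nx_{ni}(1-\omega_{ln})\le y_i/2,$$
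so $1-\omega_{li}\le d_i/2$. Second, (12) gives $w_lh_l\ge Ht_l/2$, which by (8) means $h_l\ge T_lu_l/2$. Since the victims of $l$ have loss below $\tau_l$,
$$y_l=(Ad)_l\ge\tau_l(Au)_l=\tau_lh_l\ge T_ld_l/2 .$$

Finally, (11), Lemma 3(b) and $\sum_nm_nr_n\le1$ give $y_l/T_l=\sigma_l\le1-\omega_{il}$. Together,
$$1-\omega_{li}\le d_i/2<d_l/2\le1-\omega_{il}=1-\tau_l/t_i .\qquad∎$$

Subtract $X=\sum_nm_nu_n\tau_n$ from (13). For a pool $i$ of greatest reach, Lemma 6 gives
$$m_i-X=m_0t_i+\sum_{n\ne i}m_nu_n(t_i\omega_{ni}-\tau_n)\ \ge\ 0. \tag{17}$$

### B. The Best-Paying Pool

**Lemma 7.** *Every pool of least loss has greatest reach.*

*Proof.* Let $j$ have least loss and $i$ greatest reach, and suppose $t_j<t_i$. The term $n=j$ in (17) is then positive, so $m_i>X$. We derive opposite inequalities between $z_i\sigma_i$ and $z_j\sigma_j$.

*Step 1: $z_i\sigma_i\le z_j\sigma_j$.* Some pool $l\ne i$ attacks. Otherwise each $k\ne i$ would have $q_{ik}=d_k$, hence $u_k^2=1-\theta_i$, hence $d_k=d_j$. Then $m_id_i=\sum_kx_{ik}d_k<m_id_j$, contrary to the choice of $j$.

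As in Case 3, it follows that $\tau_j^2\le V_{il}V_{li}\le1$. Lemma 5(b) then gives $t_n\le t_i\le1+2\tau_j$ for all $n$. Consequently
$$z_j(t_n-\tau_j)-z_i(t_n-\tau_i)=(\tau_i-\tau_j)(1+\tau_i+\tau_j-t_n)\ge0 .$$
So $(z_j/z_i)f_{\cdot j}$ is feasible for column $i$, and $z_if_{\cdot i}\le z_jf_{\cdot j}$. Now apply (11).

*Step 2: $z_i\sigma_i>z_j\sigma_j$.* Coordinate $k$ of (10) for row $k$, divided by $\tilde T_k$, is
$$w_k\pi_{kk}=t_k-V_{kk}-\pi_{\cdot k}^{\top}(t_k\mathbf 1-V_k).$$
When $V_{kk}=\tau_k$, this combines with (14) to give
$$z_k\sigma_k=t-\Big(\pi_{\cdot k}+\frac y{Ht}\Big)^{\!\top}a,\qquad\text{with } t=t_k,\quad a=t_k\mathbf 1-V_k. \tag{18}$$
This applies to $i$, and to $j$ if $t_j\ge\tau_j$. If $t_j<\tau_j$, then $V_j=t_j\mathbf 1$ and $\pi_{jj}=0$, so (14) says $z_j\sigma_j=\tau_j$. The equation in (18) then holds for $j$ with $t=\tau_j$ and $a=0$.

Let $(t,a)$ be the pair used for $j$. In both cases
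$$t<t_i,\qquad a\ge0,\qquad A^{\top}a\ge0,\qquad t_i\mathbf 1-V_i\le a+(t_i-t)\mathbf 1 .$$
Since $f_{\cdot i}\le f_{\cdot j}$, we also have $\pi_{\cdot i}^{\top}a=f_{\cdot i}^{\top}A^{\top}a\le\pi_{\cdot j}^{\top}a$. Insert these bounds into (18) for $i$, and use (11):
$$z_i\sigma_i-z_j\sigma_j\ge(t_i-t)\Big(1-\sigma_i-\frac X{Ht_i}\Big)=(t_i-t)\,\frac{m_i-X}{Ht_i}>0 .\qquad∎$$

**Theorem 1.** *Consider any pure equilibrium with $p\ge2$ open pools and any $m_0\ge0$. Let $m_{\max}$ be the size of the largest open pool.*

1. *An open pool has the highest revenue density among open pools if and only if its size is $m_{\max}$.*
2. *Each largest pool attacks every other open pool, and is attacked by every other pool that attacks at all.*
3. *$X\le m_{\max}$, with equality exactly when $m_0=0$ and all pools have the same size.*
4. *A largest pool $i$ has shortfall $d_i\le m_i$.*

*Proof.* Let $i$ have least loss. By Lemma 7 it has greatest reach, so $t_i\omega_{ii}=\tau_i$ and (13) becomes
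$$m_i=t_im_0+\sum_nm_nu_n\,t_i\omega_{ni}. \tag{19}$$
If $\tau_l=\tau_i$, then $t_l=t_i$ by Lemma 7, and the two columns of $\omega$ agree by Lemma 3(c). Hence $m_l=m_i$.

If $\tau_l>\tau_i$, Lemma 6 gives $t_i\omega_{li}>\tau_l$. As $\omega_{li}\le\tau_i/t_l$, it follows that $t_i\tau_i>t_l\tau_l$. By Lemma 3(c), for all $n$,
$$t_i\omega_{ni}\ge t_i(\tau_i/\tau_l)\omega_{nl}\ge t_l\omega_{nl}.$$
So (19) dominates the expression (13) for $m_l$ term by term, strictly at $n=l$. Hence $m_l<m_i$, which proves part 1.

Part 2 now follows from Lemma 4. Part 3 follows from (17), Lemma 6 and part 1. For part 4, (19) and Lemmas 3(b) and 4 give $m_i\ge H\tau_i\ge(1-m_i)\tau_i$, which rearranges to $d_i\le m_i$. ∎

### C. Winners and Losers

For two pools, Eyal observed numerically that only a majority pool gains from the attacks [1]. With more pools, no minimum size is needed.

**Corollary 1.** *Fix the relative sizes of the open pools, not all equal. If $m_0$ is zero or sufficiently small, then a largest pool has $r_i>1$ in every pure equilibrium.*

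*Proof.* If $m_0=0$, then $\sum_km_kr_k=\sum_km_k$, and Theorem 1 gives the claim. As $m_0\to0$, the bound $H\ge1-m_{\max}$ keeps $H$ away from zero, so limits of equilibria satisfy (7). A sequence of equilibria with $r_i\le1$ would therefore contradict the case $m_0=0$. ∎

Theorem 1 does not extend to a ranking of all pools by size. In units of $1/2539$, take $m_0=49$ and the following profile.

| Pool | Size | Attacks | $u_i$ | $\theta_i$ |
|---|---|---|---|---|
| 1 | 1635 | $x_{12}=665,\ x_{13}=120$ | $2/3$ | $3/4$ |
| 2 | 735 | $x_{21}=205$ | $10/21$ | $75/184$ |
| 3 | 120 | none | $1/2$ | $120/1549$ |

Here $q_{12}=19/40$, $q_{13}=1/2$, $q_{21}=41/368$, $q_{23}=41/736$ and $q_{31}=q_{32}=0$. Substitution gives $F_{12}=F_{13}=F_{21}=0$, and the other three values are negative. The profile is an equilibrium by Lemma 2, and the middle pool pays least.

## VII. Migration

We now let the sizes change. In round $s=0,1,\dots$ the open pools have positive sizes $m_k(s)$ and play any pure equilibrium for those sizes. Miners then move.

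Call the trajectory *revenue-seeking* if there is a constant $c>0$ such that, for all rounds and all open pools $k,l$ with $u_k(s)\ge u_l(s)$,
$$\frac{m_k(s+1)}{m_l(s+1)}\ge\frac{m_k(s)}{m_l(s)}\,e^{c\,(u_k(s)-u_l(s))}. \tag{20}$$
The same condition with $r$ in place of $u$ implies (20). No restriction is placed on the total flow into or out of closed mining.

One example is the *exponential replicator rule*,
$$m_k(s+1)\ \propto\ m_k(s)\,e^{\eta u_k(s)}\quad(k=0,\dots,p),\qquad u_0=1-\varepsilon, \tag{21}$$
normalized to total size one. Here $\eta>0$ is the speed of migration. The parameter $\varepsilon$ is the cost of closed mining, such as higher variance or the need for trust, as a fraction of revenue. Without attacks, (21) would preserve the relative sizes of the open pools forever.

**Theorem 2.** *Suppose pool 1 is initially strictly larger than every other open pool, and a pure equilibrium is played in every round.*

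1. *On every revenue-seeking trajectory and for each $l\ge2$, the ratio $m_l(s)/m_1(s)$ strictly decreases and $m_l(s)\to0$.*
2. *Under (21) with any $\eta>0$ and $\varepsilon>0$, we have $m_1(s)\to1$.*

*Proof.* (1) By Theorem 1, (20) and induction, pool 1 remains strictly largest and the ratios strictly decrease.

Suppose $m_l(s)\ge\delta>0$ in infinitely many rounds. The decreasing ratio $m_l/m_1$ then never falls below $\delta$, so (20) forces $u_1-u_l\to0$.

In those rounds $m_1\le1-\delta$, so Theorem 1 gives $H\ge\delta$ and $u_1\ge\delta$. Eventually $u_l\ge\delta/2$. Since pool 1 attacks every $k\ne1$, (7) and (4) give
$$u_k\ge1-\theta_1=u_l(1-q_{1l})\ge u_l^2\ge\delta^2/4 .$$
Hence $y_k\le m_k\tau_k\le4m_k/\delta^2$.

Pass to a subsequence of these rounds on which $m$, $x$, $u$ and $q$ converge. If a pool's size tends to zero, then so do its row and its column of $x$. Delete such pools. For the remaining pools, which include $1$ and $l$, the equations $Au=h$, (3), (5) and (7) pass to the limit.

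By Lemma 2 the limit is an equilibrium. In it pool 1 is largest and $m_l/m_1\le m_l(0)/m_1(0)<1$, yet $u_l=u_1$. This contradicts Theorem 1.

(2) By part 1, $\mu=\sum_{l\ge2}m_l\to0$. The ratio $\rho=m_0/m_1$ satisfies
$$\rho(s+1)=\rho(s)\,e^{\eta(d_1(s)-\varepsilon)}.$$
Fix $\delta>0$. We claim that in all sufficiently late rounds, $\rho\ge\delta$ implies $d_1\le\varepsilon/2$.

If $m_1\le\varepsilon/2$, this is Theorem 1(4). Otherwise, (13) gives $t_1\le m_1/m_0\le1/\delta$. We have $y_1\le\mu$, and $y_l\le m_l\tau_l\le m_lt_1$ for $l\ge2$. So
$$d_1\le X/m_1\le2\mu(1+1/\delta)/\varepsilon,$$
which is at most $\varepsilon/2$ once $\mu$ is small.

Eventually, then, $\rho$ shrinks by a fixed factor whenever it is at least $\delta$. It never grows by more than a factor $e^{\eta}$ in one round. Hence $\limsup\rho\le\delta e^{\eta}$. As $\delta$ is arbitrary, $\rho\to0$ and $m_1\to1$. ∎

## VIII. Discussion

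### A. Decentralization

Open pools that attack one another do pay less than closed mining, as the argument in [1] requires. But the losses fall unevenly. All open pools pay the same only when their sizes are equal, and any strict lead upsets that balance. Under (21), miners may at first leave for closed pools. As the leader's rivals shrink, its shortfall drops below the cost of closed mining and those miners return.

Corollary 1 also bears on truces. When nearly all mining is open and sizes differ, reverting to a one-round equilibrium does not punish the largest pool. That pool prefers the equilibrium to peace.

### B. Limits of the Analysis

Theorem 1 assumes proportional payouts, no fees and loyal infiltrators. Theorem 2 further assumes that pools optimize one round at a time and that miners follow revenue. A truce, a pool that caps its own size, or miners who avoid large pools on principle would fall outside it. We prove no rate of convergence. We also do not prove that the equilibrium is unique, and the results hold whichever pure equilibrium is played.

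## IX. Related Work

### A. The Pool Game

Rosenfeld [2] described block withholding. Courtois and Bahack [3] and Luu et al. [4] showed that it can be profitable. The model is due to Eyal [1], who also noted that an attacker might attract its victim's miners, and left the interplay of pools and miners open.

For two pools, Alkalay-Houlihan and Shah [5] proved that a pure equilibrium exists and bounded the wasted power. They also solved the case $m_0=0$ explicitly, and Theorem 1 for that case can be read from their formulas. Wang and Chen [6] proved uniqueness and a tight price of anarchy of 2 for two pools, and conjectured the same for more. Theorem 1 concerns how the loss is divided, and covers any number of unequal pools.

Kwon et al. [10] found that the larger of two pools can win under a different attack, fork after withholding. Chen et al. [11] showed that a bonus for the finder of a block can make peace an equilibrium.

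### B. Migration and Concentration

The closest work on migration is that of Haghighat and Shajari [7]. They simulated withholding with changing pool sizes by reinforcement learning, and reported that a minority pool can grow into a majority. Theorem 2 proves concentration in Eyal's model and identifies the winner.

Li, Spychiger and Tessone [8] and Chatterjee et al. [9] studied withholding with migration between two pools. Laszka, Johnson and Grossklags [12] studied the long-term effect of disruptive attacks between two pools. Replicator dynamics for pool choice were used by Liu et al. [13]. Arnosti and Weinberg [14] derived concentration from differences in cost and economies of scale. In our model all mining power is equally efficient.

## X. Conclusion

We asked which open pool pays best when pools withhold blocks from one another. In every pure equilibrium of Eyal's game it is the largest, although that pool attacks all the others and is a target of every other attacker. If pools keep playing such equilibria and miners follow revenue, any strict initial lead grows until no other open pool remains. Under these assumptions the miner's dilemma concentrates open mining in a single pool.
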